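# The distributed dual ascent pays for its second layer of delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Ananduta and Grammatico proved that the distributed dual ascent converges under partial asynchrony if its step sizes are small enough. We determine how small they must be, for strongly convex costs and affine coupling constraints. Let $Q\ge4$ be the asynchrony bound. Suppose that the constraints of each agent involve the variables of at most $r$ agents, and that the variable of each agent enters the constraints of at most $c\ge r$ agents. In the worst case, the synchronous step sizes must be divided by a factor of exact order $Qr\sqrt{\min\{Q,c/r\}}$. If messages are used in the order in which they were sent, the exact order is $Qr(1+\ln\min\{Q,c/r\})$. On large stars, these factors are $Q^{3/2}$ and $Q\ln Q$, although each of the algorithm's two layers of delays costs only $O(Q)$ by itself. For equality constraints and local variables of bounded dimension, we also characterize, up to a constant factor, the step sizes that are safe for each individual constraint matrix of full row rank.

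## I. Introduction

In the dual ascent, agents solve a constraint-coupled problem by exchanging multipliers and best responses. Running the method without a common clock removes idle time, but requires smaller steps. The size of this reduction decides whether asynchrony is worthwhile, and in this paper we find its worst-case order.

*Literature review:* We use the partially asynchronous model of Bertsekas and Tsitsiklis [2, §7], where delays and inter-update intervals are bounded by an integer $Q$. In this model, Low and Lapsley [3] analyzed the dual ascent for flow control, and Bianchi, Ananduta and Grammatico [1] treated general convex constraints with uncoordinated step sizes. Su et al. [4] studied a version with a central dual coordinator and inexact subproblems. All these works give sufficient step sizes proportional to $1/Q$, with problem-dependent factors. It is noted in [1, Rem. 5] that some dependence on $Q$ is unavoidable, but no quantitative converse is given.

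As [1] points out, the dual ascent has *two* layers of delays: a multiplier is updated from old primal variables, which were computed from still older multipliers. Gradient methods have only one layer. For them, dividing the synchronous step by $O(Q\sqrt N)$ suffices with $N$ agents [5], and local rules are available [6]. Converse results are also known for one layer. Chazan and Miranker [7] showed that unbounded delays destroy sign cancellations in linear iterations. Cheung, Cole and Tao [8] used adversarial inconsistent reads to bound the parallelism of stochastic coordinate descent. Our examples draw on both ideas.

*Contributions:* We show that the second layer changes the order of the admissible steps. For affine constraints, Theorem 1 gives matching upper and lower bounds in $Q$ and in two sparsity parameters. It has three consequences.

- The one-layer factor $Q\sqrt N$ does not suffice. A factor of order $QN$ can be necessary even when the dual function is completely decoupled.
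- If the constraints of each agent involve a bounded number of agents, there is a safe factor independent of the network size. Its optimal order is $Q^{3/2}$, so no such rule can be linear in $Q$.
- Discarding overtaken messages, which only takes local sequence numbers, lowers this order to exactly $Q\ln Q$.

We also prove a converse for every full-row-rank matrix of equality constraints. To our knowledge, these are the first matching bounds for the two-layer iteration of [1]. We make no attempt to optimize the numerical constants.

The convergence proof follows the dual ascent argument of [1], [2], with a new estimate of the delay error. The logarithm is of the kind found in the Rademacher–Menshov inequality and in triangular truncation, whose role in Gauss–Seidel methods was shown by Oswald [9]. We derive it with Young's point-removal argument [10].

*Notation:* $\mathbb N$ contains $0$, and $\iota$ is the imaginary unit. $\|\cdot\|$ is the Euclidean or the spectral norm, and $\mathbf 1$ is the all-ones vector. For a polynomial $p$, $\|p\|_\infty:=\max_{|z|=1}|p(z)|$. The powers of $4$ include $1$.

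## II. Problem setup and mathematical background

Agents $i\in\mathcal I=\{1,\dots,N\}$ communicate over an undirected graph, with neighbor sets $\mathcal N_i\ni i$. We consider the problem of [1] with affine constraints:

$$
\min_{x_i\in\mathbb R^{n_i}}\ \sum_{i\in\mathcal I}f_i(x_i)\quad\text{s.t.}\quad \sum_{j\in\mathcal N_i}A_{i,j}x_j-b_i\in\mathbb R_{\le0}^{p_i}\times\{0\}^{m_i-p_i},\quad i\in\mathcal I. \tag{1}
$$

An agent may own no constraint ($m_i=0$). We set $A_{i,j}:=0$ for $j\notin\mathcal N_i$ and suppose that $A:=[A_{i,j}]\neq0$. Let $\bar n:=\max_i n_i$ and $\mathcal C_j:=\{i\mid A_{i,j}\ne0\}$. The problem is *$(r,c)$-sparse* if $A$ has at most $r$ nonzero blocks in each block row and at most $c$ in each block column.

**Assumption 1 (Convexity and regularity).**

(i) Each $f_i$ is proper, closed and $\rho_i$-strongly convex, with $\rho_i>0$.

(ii) Some feasible point in the interior of $\prod_i\operatorname{dom}f_i$ satisfies the inequalities strictly.

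(iii) The equality rows of $A$ are linearly independent. □

Let $x^\star$ be the solution of (1), let $\Omega_i:=\mathbb R^{p_i}_{\ge0}\times\mathbb R^{m_i-p_i}$ and $\Omega:=\prod_i\Omega_i$, and define

$$
\mathsf x_j(y):=\operatorname*{argmin}_{x_j}\ f_j(x_j)+\sum_{l\in\mathcal C_j}\langle A_{l,j}x_j,y_l\rangle .
$$

We use the following standard consequences of Assumption 1 [1, §II]. The dual function $q$ is concave, with $\nabla q(y)=A\mathsf x(y)-b$. Its superlevel sets in $\Omega$ are compact. Moreover, $\mathsf x(y^\star)=x^\star$ for every maximizer $y^\star$ of $q$ on $\Omega$.

### A. Three measures of the step sizes

Given step sizes $\gamma_i>0$, let $B_{i,j}:=\sqrt{\gamma_i/\rho_j}\,A_{i,j}$ and $B:=[B_{i,j}]$. For signs $\sigma\in\{\pm1\}^{N\times N}$, let $B_\sigma:=[\sigma_{i,j}B_{i,j}]$. Define

$$
L:=\|B\|^2,\qquad \Lambda:=\max_\sigma\|B_\sigma\|^2,\qquad \bar\Lambda:=\max_{\|v\|=1}\sum_j\Big(\sum_i\|B_{i,j}^\top v_i\|\Big)^2 .
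$$

All three scale linearly with the step sizes. The synchronous dual ascent is a scaled projected gradient method and converges if $L<2$. This is our benchmark.

For each agent $j$, we also introduce the seminorm

$$
|v|_j:=\max_{\epsilon\in[-1,1]^N}\Big\|\sum_i\epsilon_iB_{i,j}^\top v_i\Big\| .
$$

**Lemma 1.** It holds that $\max_{\|v\|=1}\sum_j|v|_j^2=\Lambda$. If the problem is $(r,c)$-sparse, then

$$
L\le\Lambda\le rL,\qquad \Lambda\le\bar\Lambda\le\min\{cL,\ \tfrac\pi2\bar n\Lambda\}.
$$

If $\bar n=1$, then $\bar\Lambda=\Lambda$. □

*Proof.* The maximum defining $|v|_j$ is attained at a sign vector, which can be chosen separately for each $j$. Hence $\sum_j|v|_j^2=\max_\sigma\|B_\sigma^\top v\|^2$, which proves the first claim. Clearly $L\le\Lambda$.

Let $L_j:=\|\sum_iB_{i,j}^\top B_{i,j}\|\le L$. Then $|v|_j^2\le L_j\sum_{i\in\mathcal C_j}\|v_i\|^2$, and summing over $j$ gives

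$$
\Lambda\le r\max_jL_j\le rL. \tag{2}
$$

Next, let $a_j:=\sum_i\|B_{i,j}^\top v_i\|$. We have $|v|_j\le a_j$, with equality if $n_j=1$. Also, $\sum_ja_j^2\le c\sum_{i,j}\|B_{i,j}^\top v_i\|^2\le cL\|v\|^2$. Finally, for a standard Gaussian vector $g\in\mathbb R^{n_j}$,

$$
\sqrt{2/\pi}\;a_j=\mathbb E\sum_i|\langle B_{i,j}^\top v_i,g\rangle|\le|v|_j\,\mathbb E\|g\|\le\sqrt{\bar n}\,|v|_j .\qquad\blacksquare
$$

## III. Asynchronous distributed dual ascent

A *schedule* consists of update times $T_i\subseteq\mathbb N$ and read times $\tau_{i,j}^k\in\mathbb N$. At step $k$, agent $i$ sees the variables that its neighbor $j$ held at step $\tau^k_{i,j}$. Several agents may update at the same step.

> **Algorithm 1** ([1]). Start from $y(0)=0$ and $x(0)=\mathsf x(0)$. If $k\in T_i$, set
> $$x_i(k+1)=\operatorname*{argmin}_{x_i}\ f_i(x_i)+\sum_{j\in\mathcal N_i}\langle A_{j,i}x_i,\,y_j(\tau^k_{i,j})\rangle,$$
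> $$y_i(k+1)=\operatorname{proj}_{\Omega_i}\Big(y_i(k)+\gamma_i\Big(\sum_{j\in\mathcal N_i}A_{i,j}x_j(\tau^k_{i,j})-b_i\Big)\Big).$$
> If $k\notin T_i$, leave $x_i$ and $y_i$ unchanged.

All schedules below satisfy the following condition.

**Assumption 2 (Partial asynchrony).** Each $T_i$ meets every set of $Q$ consecutive steps, and $k-Q\le\tau_{i,j}^k\le k$ for all $k$, $i$ and $j\in\mathcal N_i$. □

A schedule is *ordered* if each $\tau^k_{i,j}$ is nondecreasing in $k\in T_i$, so that no agent replaces a stored value by an older one. This is not required in [1].

Let $L_{\rm any}(Q,r,c)$ be the supremum of the numbers $\bar L$ such that $L<\bar L$ guarantees $x(k)\to x^\star$. The guarantee must hold for all $(r,c)$-sparse problems satisfying Assumption 1 and for all schedules. Define $L_{\rm ord}(Q,r,c)$ in the same way, for ordered schedules. Our main result determines both quantities up to constants.

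**Theorem 1.** There is a universal constant $C$ such that, for all integers $Q\ge4$ and $1\le r\le c$, with $H:=\min\{Q,c/r\}$,

$$
\frac1{5\,Qr\sqrt H}\le L_{\rm any}\le\frac C{Qr\sqrt H},\qquad
\frac1{16\,Qr(1+\ln H)}\le L_{\rm ord}\le\frac C{Qr(1+\ln H)} .
$$

For $r>c$, the same bounds hold with $r$ replaced by $c$. □

The next three theorems concern individual problems. Let

$$
D:=\min\{Q+1,\ \bar\Lambda/\Lambda\}\ge1 .
$$

**Theorem 2 (Sufficient step sizes).** Let Assumptions 1–2 hold. Then $x(k)\to x^\star$ whenever

$$
\big(3Q\kappa+\tfrac12\big)\Lambda<1, \tag{3}
$$

where one may take:

(i) $\kappa=\sqrt D$, for any schedule;

(ii) $\kappa=4+\ln D$, for an ordered schedule;

(iii) $\kappa=1$, if one of the two layers is consistent. This means that either $\tau^k_{i,j}$ is independent of $i\in\mathcal C_j$ for all $j,k$, or $\tau^k_{j,i}$ is independent of $i\in\mathcal C_j$ for all $j,k$. □

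**Theorem 3 (Converse for every matrix).** Let $Q\ge3$. Fix any network, any full-row-rank matrix $A$ of equality constraints, any moduli $\rho_i>0$, and any step sizes with $Q\Lambda\ge30$. Then $x(k)\not\to x^\star$ for some $\rho_i$-strongly convex quadratic costs, some $b$, and some ordered schedule with $T_i=\mathbb N$ and constant delays. □

**Theorem 4 (The factor $\kappa$ is necessary).** Let $Q\ge4$, let $r$ be a power of $4$, and let $1\le M\le Q/4$. In each case below, there is an $(r,rM)$-sparse equality-constrained quadratic program that satisfies Assumption 1 and whose dual Hessian has condition number at most $3$. For a common step size $\gamma$, it has $L=\gamma$, $\Lambda=r\gamma$ and $D=M$.

(i) If $M$ is a power of $4$, there is a schedule under which $x(k)$ is unbounded whenever $Q\Lambda\sqrt D\ge168$. For $M=1$, this schedule is ordered.

(ii) If $M\equiv2\pmod 4$, there is an ordered schedule under which $x(k)$ is unbounded whenever $Q\Lambda\ln D\ge1100$. □

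**Remark 1.** By Lemma 1, $D\le\pi\bar n/2$. Thus, for equality constraints and bounded local dimension, Theorems 2 and 3 match on every network. Up to a constant factor, the step sizes that are safe for all costs with the given moduli and all $b$ are those with $\Lambda\le1/Q$. If all blocks are scalar, $\Lambda$ is the squared norm of the entrywise absolute value of $B$. □

**Remark 2.** Let $\theta_{i,j}\ge\|A_{i,j}\|$ and $\theta_j^2:=\sum_{l\in\mathcal N_j}\theta_{l,j}^2$. The rule in [1, Th. 1] requires, in particular,

$$
\gamma_i^{-1}>\tfrac32Q\sum_{j\in\mathcal N_i}\sum_{l\in\mathcal N_j}\theta_{l,j}\theta_j/\rho_j .
$$

Consider a star whose $c$ leaves each constrain a different coordinate of the hub's variable, with unit coefficients and moduli. There, this rule requires $\gamma<2/(3Qc^{3/2})$, whereas Theorem 1 allows every $\gamma<1/(5Q\sqrt{\min\{Q,c\}})$. Step sizes independent of $c$ can also be certified locally. By (2), it suffices that each agent $j$ checks $(3Q\sqrt{Q+1}+\frac12)\,rL_j<1$. □

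**Remark 3.** For $M=1$, the example in Theorem 4(i) has $N=2r$ agents and dual function $q(y)=-\frac12\|y\|^2-\langle\mathbf 1,y\rangle$. The synchronous method converges for all $\gamma<2$, yet Algorithm 1 can diverge for every $\gamma\ge336/(QN)$. The one-layer bound of [5] therefore does not extend to the dual ascent. □

## IV. Convergence analysis

At each step, the neighbors of agent $j$ hold at most $Q+1$ different versions of $x_j$. We group the neighbors by version. The groups are disjoint, so their contributions satisfy a square-sum bound, and this gives the factor $\sqrt D$. For an ordered schedule, the differences between successive versions also satisfy a square-sum bound, and only a logarithm is lost.

We rescale $y_i$ by $\gamma_i^{-1/2}$, $x_j$ by $\rho_j^{1/2}$ and $b_i$ by $\gamma_i^{1/2}$. We may then assume that $\gamma_i=\rho_j=1$ and $A=B$. By strong convexity,

$$
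\|\mathsf x_j(y)-\mathsf x_j(y')\|\le\Big\|\sum_lB_{l,j}^\top(y_l-y_l')\Big\| . \tag{4}
$$

In particular, $\nabla q$ is $\Lambda$-Lipschitz continuous. Let $s(k):=y(k+1)-y(k)$, with $y(k):=0$ for $k<0$. For $k\in T_i$, the projection inequality gives

$$
\Big\langle s_i(k),\ \sum_jB_{i,j}x_j(\tau_{i,j}^k)-b_i\Big\rangle\ge\|s_i(k)\|^2 .
$$

This also holds for $k\notin T_i$, since then $s_i(k)=0$. The descent lemma now yields

$$
q(y(k+1))-q(y(k))\ge\big(1-\tfrac\Lambda2\big)\|s(k)\|^2-\sum_jE_j, \tag{5}
$$

where

$$
E_j:=\sum_{i\in\mathcal C_j}\big\langle B_{i,j}^\top s_i(k),\ x_j(\tau^k_{i,j})-\mathsf x_j(y(k))\big\rangle .
$$

Fix $k$ and $j$. For $\max\{0,k-Q\}\le t\le k$, let

$$
X_t:=x_j(t),\qquad w_t:=\sum_{i\in\mathcal C_j:\ \tau_{i,j}^k=t}B_{i,j}^\top s_i(k),
$$

and let $X_{k+1}:=\mathsf x_j(y(k))$. Then $E_j=\sum_t\langle w_t,X_t-X_{k+1}\rangle$. We also set

$$
\alpha_j:=\sum_t\|w_t\|,\qquad R_j:=\sum_{m=k-3Q}^{k-1}|s(m)|_j .
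$$

We will use the following inequality, which follows by averaging over the signs:

$$
\sum_a\|z_a\|^2\le\max_{\epsilon_a=\pm1}\Big\|\sum_a\epsilon_az_a\Big\|^2 . \tag{6}
$$

Since the $w_t$ are sums over disjoint sets of agents, (6) gives

$$
\sum_t\|w_t\|^2\le|s(k)|_j^2 . \tag{7}
$$

Hence $\alpha_j^2\le(Q+1)|s(k)|_j^2$. We also have $\alpha_j\le\sum_i\|B_{i,j}^\top s_i(k)\|$. By Lemma 1, the definition of $\bar\Lambda$ and Minkowski's inequality,

$$
\Big(\sum_j\alpha_j^2\Big)^{1/2}\le\sqrt{D\Lambda}\,\|s(k)\|,\qquad
\Big(\sum_jR_j^2\Big)^{1/2}\le\sqrt\Lambda\sum_{m=k-3Q}^{k-1}\|s(m)\| . \tag{8}
$$

**Lemma 2.** For any schedule, $\|X_t-X_{t'}\|\le R_j$ for all $t,t'$. For an ordered schedule, every sequence $t_1<\dots<t_{\nu+1}$ satisfies

$$
\sum_{a=1}^\nu\|X_{t_{a+1}}-X_{t_a}\|^2\le R_j^2 .\qquad\square
$$

*Proof.* Each $X_t$ is the value of $\mathsf x_j$ at multipliers $y_l(\pi_l(t))$, $l\in\mathcal C_j$, where $\pi_l$ is defined as follows. For $t\le k$, let $\pi_l(t):=\tau^p_{j,l}$, where $p$ is the last element of $T_j$ smaller than $t$. If there is none, let $\pi_l(t):=0$; in that case $t<Q$. Finally, let $\pi_l(k+1):=k$. By Assumption 2, $k-3Q\le\pi_l(t)\le k$.

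By (4), $\|X_{t'}-X_t\|\le\|\Delta(t,t')\|$, where

$$
\Delta(t,t'):=\sum_{l\in\mathcal C_j}B_{l,j}^\top\big(y_l(\pi_l(t'))-y_l(\pi_l(t))\big).
$$

This vector has the form

$$
\sum_{m=k-3Q}^{k-1}\ \sum_l\epsilon_{l,m}B_{l,j}^\top s_l(m),\qquad\epsilon_{l,m}\in\{0,\pm1\}, \tag{9}
$$

so its norm is at most $R_j$.

If the schedule is ordered, each $\pi_l$ is nondecreasing. For fixed $l$, the intervals $[\pi_l(t_a),\pi_l(t_{a+1}))$ are then disjoint. Thus every signed sum $\sum_a\pm\Delta(t_a,t_{a+1})$ still has the form (9), and the claim follows from (6). ∎

**Lemma 3.** For an ordered schedule,

$$
E_j\le\big((1+\ln D)\,|s(k)|_j+3\alpha_j/\sqrt D\big)R_j .\qquad\square
$$

*Proof.* We remove the versions one at a time, as in [10]. After relabeling, $E_j$ has the form

$$
\sum_{a=1}^\nu\langle w_a,X_a-X_{\nu+1}\rangle . \tag{10}
$$

Choose $a\le\nu$ to minimize $\|w_a\|\,\|X_a-X_{a+1}\|$. Delete $X_a$ and add $w_a$ to $w_{a+1}$; if $a=\nu$, discard $w_a$ instead. This produces a sum of the form (10) with $\nu-1$ terms, which differs from the previous one by $\langle w_a,X_a-X_{a+1}\rangle$.

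At every stage, the $w_a$ are sums over disjoint sets of agents, so they satisfy (7). They also satisfy $\sum_a\|w_a\|\le\alpha_j$. The $X_a$ form a subsequence of the original points, so Lemma 2 applies to them.

The smallest of $\nu$ products is at most their geometric mean. By the arithmetic–geometric mean inequality, the change at the stage with $\nu$ terms is therefore at most

$$
\min\Big\{\frac{|s(k)|_j}{\sqrt\nu},\ \frac{\alpha_j}\nu\Big\}\frac{R_j}{\sqrt\nu}.
$$

We continue until the sum is empty. To conclude, use $\sum_{\nu\le D}\nu^{-1}\le1+\ln D$ and $\sum_{\nu>D}\nu^{-3/2}\le3/\sqrt D$. ∎

### A. Proof of Theorem 2

In case (i), Lemma 2 gives $E_j\le\alpha_jR_j$. In case (ii), we use Lemma 3.

In case (iii), we claim that $E_j\le|s(k)|_jR_j$. If $\tau^k_{i,j}$ is independent of $i\in\mathcal C_j$, at most one $w_t$ is nonzero, and the claim follows from (7) and Lemma 2. If $\tau^k_{j,i}$ is independent of $i\in\mathcal C_j$, then $\pi_l(t)=\pi(t)$ does not depend on $l$. Telescoping then gives

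$$
E_j=\sum_{m=k-3Q}^{k-1}\Big\langle\sum_{t:\ \pi(t)\le m}w_t,\ \ \mathsf x_j(y(m))-\mathsf x_j(y(m+1))\Big\rangle\le|s(k)|_jR_j .
$$

In all three cases, the Cauchy–Schwarz inequality, Lemma 1 and (8) give

$$
\sum_jE_j\le\kappa\Lambda\|s(k)\|\sum_{m=k-3Q}^{k-1}\|s(m)\|\le\frac{\kappa\Lambda}2\sum_{m=k-3Q}^{k-1}\big(\|s(k)\|^2+\|s(m)\|^2\big).
$$

We insert this in (5) and sum over $k<K$:

$$
q(y(K))-q(y(0))\ge\Big(1-\big(3Q\kappa+\tfrac12\big)\Lambda\Big)\sum_{k<K}\|s(k)\|^2 .
$$

By (3), $y(k)$ stays in a compact superlevel set of $q$, and $s(k)\to0$. Since delays and inter-update intervals are bounded, (4) gives $x(k)-\mathsf x(y(k))\to0$.

Let $y(k_\nu)\to\bar y$ along a subsequence. Each agent updates within $Q$ steps of $k_\nu$. Passing to the limit in these updates gives $\bar y=\operatorname{proj}_\Omega(\bar y+\nabla q(\bar y))$. Hence $\bar y$ maximizes $q$ on $\Omega$, and $\mathsf x(\bar y)=x^\star$. This holds for every cluster point, so $x(k)\to x^\star$. ∎

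## V. Nonconvergent examples

### A. Proof of Theorem 3

We keep the normalization of §IV. In an oscillation, a delay of half a period acts as a change of sign, so delays can turn $B$ into $B_\sigma$. However, Algorithm 1 uses the same read time for $x_j$ and $y_j$. We therefore first make the sign pattern symmetric.

By the definition of $\Lambda$, there are unit vectors $u,v$ such that the numbers $a_{i,j}:=u_i^\top B_{i,j}v_j$ satisfy $\sum_{i,j}|a_{i,j}|=\sqrt\Lambda$. For independent uniform signs $\epsilon_i$ and $i\ne j$,

$$
\mathbb E|\epsilon_ia_{i,j}+\epsilon_ja_{j,i}|=\max\{|a_{i,j}|,|a_{j,i}|\}.
$$

Hence some choice of signs satisfies

$$
\sum_i|a_{i,i}|+\sum_{i<j}|\epsilon_ia_{i,j}+\epsilon_ja_{j,i}|\ge\tfrac12\sqrt\Lambda .
$$

Let $\sigma_{i,j}=\sigma_{j,i}$ be the sign of $\epsilon_ia_{i,j}+\epsilon_ja_{j,i}$, taken as $1$ when this number vanishes. Testing $B_\sigma$ on $(\epsilon_iu_i)_i$ and $v$ shows that $\|B_\sigma\|^2\ge\Lambda/4$.

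Let $d:=\lfloor(Q-3)/5\rfloor$ and $\omega:=\pi/(4d+3)$. This is the critical frequency of a scalar delayed recursion [11]; using symmetric delays to reduce a network to that case is familiar from congestion control [12]. Since $Q\le5d+7$, we have $\omega\le7\pi/(3Q)\le\Lambda/4$. Consequently,

$$
\eta:=2\sin(\omega/2)/\|B_\sigma\|^2\in(0,1].
$$

We make the following choices.

- The costs are $f_j(x_j)=\|x_j\|^2/(2\eta)$, which are $1$-strongly convex.
- The vector $b$ is a real unit eigenvector of $B_\sigma B_\sigma^\top$ for its largest eigenvalue.
- The schedule is $T_i=\mathbb N$ and $\tau_{i,j}^k=\max\{0,k-d_{i,j}\}$. Here $d_{i,j}=d$ if $\sigma_{i,j}=1$, and $d_{i,j}=5d+3\le Q$ otherwise.

Let $X,Y,S$ be the formal power series in $z$ with coefficients $x(k),y(k),s(k)$. Let $B(z):=[z^{d_{i,j}}B_{i,j}]$. Since $d_{i,j}=d_{j,i}$, Algorithm 1 reads

$$
X=-\eta zB(z)^\top Y,\qquad S=B(z)X-\frac b{1-z},\qquad Y=\frac{zS}{1-z}.
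$$

Eliminating $X$ and $Y$ gives

$$
G(z)S(z)=-b,\qquad G(z):=(1-z)I+\eta z^2B(z)B(z)^\top . \tag{11}
$$

At $z_0:=e^{\iota\omega}$ we have $z_0^{4d+3}=-1$, so $B(z_0)=z_0^dB_\sigma$. Moreover, $z_0^{2d+2}=\iota e^{\iota\omega/2}$ and $1-z_0=-2\iota e^{\iota\omega/2}\sin(\omega/2)$. Therefore $b^\top G(z_0)=0$.

Suppose that $x(k)\to x^\star$. Then $s(k)\to0$, so $S$ is analytic in the open unit disk and $(1-t)S(tz_0)\to0$ as $t\uparrow1$. Since $b^\top G(tz_0)=O(1-t)$, equation (11) gives

$$
-1=b^\top G(tz_0)S(tz_0)\to0,
$$

a contradiction. ∎

### B. Proof of Theorem 4

For $\nu=4^e$, let $U_\nu:=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes e}$, with $U_1=1$. This normalized Hadamard matrix is symmetric and orthogonal. Its entries are $\pm\nu^{-1/2}$, its diagonal is constant, and its rows sum to $1$.

Write $U:=U_r$. In each row and each column of $U$, the positive entries sum to $u_+:=(\sqrt r+1)/2$. The negative entries sum to $-u_-$, where $u_-:=(\sqrt r-1)/2$.

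*The problem.* The graph is complete bipartite, with $r$ hubs and $rM$ leaves. Hub $j\in\{1,\dots,r\}$ owns no constraint. It has a variable $x_j\in\mathbb R^M$, with coordinates $[x_j]_0,\dots,[x_j]_{M-1}$, and cost $\frac12x_j^\top W^{-1}x_j$. The symmetric matrix $W$ is chosen below and satisfies $\frac13I\preceq W\preceq I$.

Leaf $(a,i)$, for $1\le a\le r$ and $0\le i<M$, owns the constraint

$$
\sum_{j=1}^rU_{a,j}[x_j]_i=\beta_i .
$$

Its own variable is a scalar with cost $x^2/2$ that enters no constraint.

Apart from zero columns, $A=U\otimes I_M$. The problem is thus $(r,rM)$-sparse and satisfies Assumption 1 with unit moduli. The dual Hessian is $-I_r\otimes W$, and $L=\gamma$. The upper bounds $\Lambda\le r\gamma$ and $\bar\Lambda\le rM\gamma$ of Lemma 1 are attained, by the signs of $U$ and by a constant vector $v$, respectively. Hence $D=M$.

*The schedule.* All agents update at every step. Let $P:=\lfloor Q/4\rfloor$, so that $P\ge M$ and $P\ge Q/7$. Round $n$ consists of the steps $nP,\dots,nP+P-1$. Let $\delta_{a,j}:=1$ if $U_{a,j}>0$, and $\delta_{a,j}:=0$ otherwise. The numbers $\varepsilon_{i,l}\in\{0,1\}$ are chosen below.

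- At step $nP+i$, with $0\le i<M$, hub $j$ reads leaf $(a,l)$ at time $(n-1-\delta_{a,j}-\varepsilon_{i,l})P$. For the rest of the round, it keeps the read times used for $i=M-1$.
- Throughout round $n$, leaf $(a,i)$ reads hub $j$ at time $(n-2-\delta_{a,j})P+i+1$.

Negative times are replaced by $0$, and each agent reads its own variables without delay. All delays are less than $4P\le Q$. The schedule is ordered if $\varepsilon_{i,l}$ is nonincreasing in $i$.

In words, each hub computes $M$ versions of its variable per round, and the leaves with index $i$ use version $i$.

*The recursion.* For $0\le i<M$, the hubs compute

$$
[x_j(nP+i+1)]_i=-\sum_lW_{i,l}\sum_aU_{a,j}\;y_{(a,l)}\big((n-1-\delta_{a,j}-\varepsilon_{i,l})P\big).
$$

With $h:=\gamma P$, the change of $y_{(a,i)}$ over round $n$ is

$$
h\Big(\sum_jU_{a,j}\big[x_j\big((n-2-\delta_{a,j})P+i+1\big)\big]_i-\beta_i\Big).
$$

Here all variables vanish at nonpositive times. Every row and every column of $[U_{a,j}\zeta^{\delta_{a,j}}]$ sums to $u(\zeta):=u_+\zeta-u_-$. By induction on $n$, $y_{(a,i)}(nP)=:Y_i(n)$ does not depend on $a$.

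Let $S(\zeta):=\sum_{n\ge0}(Y(n+1)-Y(n))\zeta^n$ and $W(\zeta):=[W_{i,l}\zeta^{\varepsilon_{i,l}}]$. Since $\sum_nY(n)\zeta^n=\zeta S(\zeta)/(1-\zeta)$, the two formulas above give

$$
\big((1-\zeta)I+h\zeta^4u(\zeta)^2W(\zeta)\big)S(\zeta)=-h\beta . \tag{12}
$$

Suppose that $x(k)$ is bounded. Then $S$ has bounded coefficients, so it is analytic in the open unit disk. We derive a contradiction in each case, using $hr\ge Q\Lambda/7$.

*Case (i).* Take $W:=(2I+U_M)/3$ and $\beta:=\mathbf 1$. Let $\varepsilon_{i,l}=1$ exactly when $W_{i,l}>0$. For $M=1$, the schedule is ordered.

Every column of $W$ sums to $1$. All columns have the same sum of absolute values, which is at least $\sqrt M/3$. Hence the positive entries of each column have the same sum $\mu>\sqrt M/6$. Multiplying (12) by $\mathbf 1^\top$ gives

$$
p(\zeta)\,\mathbf 1^\top S(\zeta)=-hM,\qquad p(\zeta):=1-\zeta+h\zeta^4u(\zeta)^2(\mu\zeta+1-\mu).
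$$

Thus $p$ has no zero in the open unit disk. On the other hand, $p(0)=1$, and the leading coefficient of $p$ is

$$
hu_+^2\mu>\frac{hr\sqrt M}{24}\ge\frac{Q\Lambda\sqrt D}{168}\ge1 .
$$

The product of the zeros of $p$ therefore has modulus less than $1$, a contradiction.

*Case (ii).* For $0\le m<M$, let $\vartheta_m:=2\pi m/M$. Since $M\equiv2\pmod4$, $\cos\vartheta_m\ne0$. Let $\psi(z)=\sum_{t=0}^{M-1}\psi_tz^t$ be the polynomial with

$$
\psi(e^{\iota\vartheta_m})=\lambda_m:=\tfrac13\big(2+\operatorname{sign}\cos\vartheta_m\big).
$$

Take the circulant matrix $W_{i,l}:=\psi_{(i-l)\bmod M}$. Since $\lambda_m$ is real and even in $\vartheta_m$, the matrix $W$ is real and symmetric, with eigenvalues $\lambda_m\in\{\frac13,1\}$. Take $\beta:=(1,0,\dots,0)$, and let $\varepsilon_{i,l}=1$ exactly when $l>i$. This schedule is ordered: the hubs refresh their stored multipliers in round-robin order.

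Since $(i-l)\bmod M=i-l+M\varepsilon_{i,l}$, the row vector $(1,z,\dots,z^{M-1})$ is a left eigenvector of $W(z^M)$ with eigenvalue $\psi(z)$. Multiplying (12) by this vector, at $\zeta=z^M$, gives

$$
p(z)\sum_iz^iS_i(z^M)=-h,
$$

where

$$
p(z):=1-z^M+g(z),\qquad g(z):=hz^{4M}u(z^M)^2\psi(z).
$$

Again $p$ has no zero in the open unit disk. For any such polynomial, the Erdős–Lax inequality [13] states that $\|p'\|_\infty\le\frac12\deg(p)\,\|p\|_\infty$. Here $\deg p<7M$.

Because $g$ vanishes to order at least $4M$ at the origin, the maximum principle gives $|g'(z)|\le|z|^{4M-1}\|g'\|_\infty$ in the disk. Integrating along radii gives $\|g'\|_\infty\ge4M\|g\|_\infty$. Hence

$$
4M\|g\|_\infty-M\le\|p'\|_\infty\le\tfrac72M\big(2+\|g\|_\infty\big),
$$

and so

$$
\|g\|_\infty\le16 . \tag{13}
$$

We now evaluate $g$ at $z=\iota$. Since $\iota^M=-1$ and $u(-1)^2=r$, we have $|g(\iota)|=hr|\psi(\iota)|$. With $\varphi_m:=\pi/2-\vartheta_m$, Lagrange interpolation gives

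$$
\psi(\iota)=\sum_m\lambda_m\frac{1-\iota^M}{M(1-e^{\iota\varphi_m})}=\frac1M\sum_m\lambda_m\Big(1+\iota\cot\frac{\varphi_m}2\Big).
$$

Modulo $2\pi$, the $\varphi_m$ run through the odd multiples of $\pi/M$, so the cotangents sum to zero. Moreover, $\cot(\varphi_m/2)$ has the sign of $\sin\varphi_m=\cos\vartheta_m$. Therefore

$$
\operatorname{Im}\psi(\iota)=\frac2{3M}\sum_{t=0}^{M/2-1}\cot\frac{(2t+1)\pi}{2M}\ \ge\ \frac2{3\pi}\int_{\pi/(2M)}^{\pi/2}\cot\varphi\,d\varphi\ \ge\ \frac{\ln M}{3\pi},
$$

where we used $\sin(\pi/(2M))\le M^{-1/2}$ for $M\ge2$. It follows that

$$
\|g\|_\infty\ge\frac{Q\Lambda\ln D}{21\pi}\ge\frac{1100}{21\pi}>16,
$$

which contradicts (13). ∎

### C. Proof of Theorem 1

*Lower bounds on $L_{\rm any}$ and $L_{\rm ord}$.* By Lemma 1, $\Lambda\le rL$ and $D\le\min\{2Q,cL/\Lambda\}$. With this bound in place of $D$, both $\Lambda\sqrt D$ and $\Lambda(4+\ln D)$ are increasing functions of $\Lambda\in(0,cL]$. Evaluating them at $\Lambda=rL$ gives

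$$
\Lambda\sqrt D\le rL\sqrt{2H},\qquad\Lambda(4+\ln D)\le rL(5+\ln H).
$$

The left-hand side of (3) is thus at most $5QrL\sqrt H$ in case (i) of Theorem 2, and at most $16QrL(1+\ln H)$ in case (ii).

*Upper bounds.* Let $r'>r/4$ be the largest power of $4$ not exceeding $r$, and let

$$
M_0:=\min\{\lfloor Q/4\rfloor,\ c/r\}\ge\max\{1,H/7\}.
$$

For $M\le M_0$, the examples of Theorem 4 with parameters $r'$ and $M$ are $(r,c)$-sparse and have $\Lambda=r'L$.

The largest power of $4$ not exceeding $M_0$ is at least $H/28$. With this $M$, Theorem 4(i) gives the bound on $L_{\rm any}$.

If $M_0\ge2$, take the largest $M\le M_0$ with $M\equiv2\pmod4$. Then $M\ge\max\{2,H/21\}$, so $1+\ln H\le7\ln M$, and Theorem 4(ii) gives the bound on $L_{\rm ord}$. If $M_0<2$, then $H<14$, and the ordered example of Theorem 4(i) with $M=1$ suffices.

Finally, let $r>c$. Lemma 1 gives $\Lambda\le cL$, and every $(c,c)$-sparse example is $(r,c)$-sparse. Both parts of the proof therefore apply with $c$ in place of $r$. ∎

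## VI. Conclusion

For strongly convex problems with affine constraints, the worst-case step size reduction of the asynchronous dual ascent is a product of three factors. The factor $Q$ is the usual cost of delay. The factor $r$ arises because delays remove sign cancellations from the constraint matrix. The last factor, $\sqrt H$ in general and $1+\ln H$ for ordered messages, appears only when both layers of delays are inconsistent. The sharp numerical constants remain open, as does a constant-factor characterization for individual matrices whose local variables have large dimension.
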